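# Layer Topology Against Scale Fragility: Polynomial Disturbance Rejection in Leaderless Lattice Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leaderless networks of single integrators on a $d$-dimensional lattice of side $n$, controlled by one proportional and $m$ integral layers. The couplings are linear, undirected and of bounded range, with bounded non-negative gains. When the layers are fixed multiples of one weighted graph and $m\ge2$, such networks are known to become unstable as they grow. We show that giving the layers different topologies can prevent this. For $3\le m\le d$ and $n$ a power of a fixed integer, we construct nearest-neighbour protocols whose gains come from a fixed finite set. They reject all polynomial disturbances of degree below $m$, and their $\mathcal L_2$ gain from disturbances to velocities is bounded independently of $n$. They also tolerate a common time-varying delay below a size-independent bound. The same properties can be obtained for $m=d+1\ge3$ if the non-zero gains may be of order $n^{-\varepsilon}$, for any chosen $\varepsilon>0$. Conversely, for $m\ge2d$ and $\varepsilon<1$, rejection forces stretched-exponential amplification. With gains allowed to decay at an arbitrarily slow power rate, a planar lattice therefore supports three integral layers and no more.

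**Index terms:** Multiplex networks, large-scale systems, high-order consensus, disturbance propagation, time delays.

## I. INTRODUCTION

Xie and Russo [1] reject polynomial disturbances by stacking integral layers on top of a network, and give conditions under which the resulting bounds do not depend on the number of agents. They remark that the layers need not share a topology, and suggest this as a way to save control interventions. In their formation example, all layers use the same graph and every robot hears a leader.

Without the leader, such a protocol becomes unstable once the formation is large enough [2]. This raises a question about the freedom that the example leaves unused. *Can different layer topologies make a leaderless network scalable and, if so, for how many layers?* We show that they can, and that on lattices the number of layers is governed by the spatial dimension.

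### A. RELATED WORKS

*Multiplex integral control.* Proportional and integral layers with different graphs were studied in [3], for one integral layer. Arbitrarily many layers are treated in [1] and, with heterogeneous delays, in [4]. The conditions of [1], [4] imply convergence to a single desired solution, so they cannot hold for integrators that measure only relative positions. The order-adaptive design [5] uses one graph in all layers and tunes its gains to the smallest eigenvalue of a grounded Laplacian.

*Scale fragility.* Tegling, Bamieh and Sandberg [2] proved that consensus of order at least three, with fixed gains and a common Laplacian, loses stability whenever the algebraic connectivity tends to zero. Their remedies are absolute feedback, expander graphs and growing neighbourhoods. Serial consensus [6] restores scalability by using products of Laplacians, which requires relayed signals or couplings of both signs. Dimension-dependent limits for spatially invariant feedback appear in [7]. Amplification bounds for heterogeneous strings with limited communication range are derived by complex analysis in [8], and our lower bound is in that spirit.

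*Multilevel methods.* Our proof borrows the Jackson, Bernstein and strengthened Cauchy–Schwarz inequalities from multilevel preconditioning [9], the notion of spectral sparsification [10], and Peano's curve [11]. The geometric grading of our gains is related to the recursive synthesis of fractional-order elements [12].

*Summary.* We know of no earlier leaderless design with two or more integral layers that stays stable on arbitrarily large lattices using only fixed, non-negative, undirected, local couplings.

### B. STATEMENT OF CONTRIBUTIONS

For single integrators on lattices, with linear, undirected, local couplings and bounded non-negative gains:

**(i)** we construct $\mathcal L_2$-scalable protocols, along a geometric sequence of sizes, with $3\le m\le d$ layers and fixed gains, and with $m=d+1\ge3$ layers and non-zero gains of order at least $n^{-\varepsilon}$ (Proposition 1);

**(ii)** we show that these protocols have a size-independent margin against homogeneous time-varying delays (Corollary 1);

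**(iii)** we prove that no choice of topologies works for $m\ge2d$ and $\varepsilon<1$ (Proposition 2). In the plane this matches (i).

Sections II and III give the notation and the set-up, and Section IV gives the design and the results. The proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

Let $V=\{0,\dots,n-1\}^d$ and $N=n^d$. The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. A *lattice edge* $e$ joins two points at distance one. For $v\in\mathbb C^V$, $\nabla_ev$ is the increment of $v$ along $e$ in the positive coordinate direction. For a quadratic form $\mathcal Q(v)=v^*Qv$ we write $\mathcal Q(v,u)=u^*Qv$.

Suppose that $n=b^J$, with $b\ge3$ odd and $J\ge1$, and let $M=b^d$. For $0\le l\le J$, the set $V$ is tiled by *$l$-cubes* of side $b^l$. Let $P_l$ average over each $l$-cube. We set $P_l=P_J$ for $l>J$, and $D_l=P_l-P_{l+1}$.

The *level* of a lattice edge is the largest $j$ such that its ends lie in different $j$-cubes. Given $z>1$, define
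$$\mathcal B_j(v)=\sum_{e\text{ of level }j}|\nabla_ev|^2,\qquad \mathcal G_k=\sum_j b^{-jkz}\mathcal B_j,\qquad \alpha_k=d-1-kz .$$
Thus $\mathcal G_0$ is the form of the ordinary lattice Laplacian. Constants $C$ depend only on $d,m,b,z,\varepsilon$.

**Lemma 1.** *The following hold for $l\ge0$.*

*(a) If $u=P_lu$, then $\mathcal B_j(u)=0$ for $j<l$, and*
$$\mathcal G_0(u)\le Cb^{-l}\|u\|^2,\qquad \mathcal G_0(P_{l'}u)\le b^{l'-l}\mathcal G_0(u)\quad(l'\ge l).$$

*(b) $\|v-P_lv\|\le C\sum_{j<l}b^{l-j/2}\mathcal B_j(v)^{1/2}$.*

*(c) For $k\ge1$, the numbers*
$$X_l=b^{-l(1+kz)/2}\|v-P_{l+1}v\|,\qquad U_l=b^{-lkz/2}\mathcal G_0(v-P_lv)^{1/2}$$
*satisfy $\sum_l(X_l^2+U_l^2)\le C\mathcal G_k(v)$ and $\|D_lv\|\le b^{l(1+kz)/2}X_l$.*

## III. THE SET-UP

Agent $i\in V$ obeys
$$\dot x_i=u_i+p_i(t)+w_i(t).\tag{1}$$
Here $x_i\in\mathbb R$ is its deviation from its place in the formation, $p_i$ is an unknown polynomial of degree less than $m$, and $w_i$ is a residual disturbance. Vector states are treated coordinate by coordinate.

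### A. MULTIPLEX ARCHITECTURE

We use the protocol of [1] with linear diffusive couplings and no leader:
$$u=-L_0x+r_1,\qquad \dot r_k=-L_kx+r_{k+1}\quad(1\le k\le m),\qquad r_{m+1}=0.\tag{2}$$
Each layer has its own Laplacian,
$$(L_kx)_i=\sum_ja^{(k)}_{ij}(x_i-x_j),\qquad a^{(k)}_{ij}=a^{(k)}_{ji}\ge0 .$$

A *family* consists of such a protocol for each of infinitely many $n$, with $d$ and $m$ fixed. It is *local* if all gains are at most $\bar a$ and vanish for $|i-j|_1>R$. It has *gain exponent* $\varepsilon\ge0$ if all non-zero gains are at least $c_0n^{-\varepsilon}$. The constants $\bar a$, $R$ and $c_0>0$ must be independent of $n$. A small gain exponent rules out the trivial remedy of turning down the integral gains rapidly as the network grows.

### B. NETWORK SCALABILITY AND CONTROL GOAL

A disturbance common to all agents is invisible to (2), so absolute positions cannot be bounded as in [1]. We use an energy notion instead.

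**Definition 1.** A family is *$\mathcal L_2$-scalable* if it has the following two properties.

- **R1 (rejection).** If $w=0$, then $x_i(t)-x_j(t)\to0$ for all $i,j$, all initial conditions and all $p$ of degree less than $m$.
- **R2 (non-amplification).** If $p=0$ and the network starts at rest, then $\|\dot x\|_{\mathcal L_2}\le\gamma\|w\|_{\mathcal L_2}$, with $\gamma$ independent of $n$.

By linearity, the general response is the sum of these two. Since $u=\dot x-w$, R2 also bounds the control effort. For a given $n$, the best constant in R2 is the sensitivity peak
$$\gamma_n=\sup_{\operatorname{Re}s>0}\|S(s)\|,\qquad S(s)=s\,(sI+K(s))^{-1},\qquad K(s)=\sum_{k=0}^ms^{-k}L_k .$$
Our goal is to find how large $m$ can be in a local $\mathcal L_2$-scalable family whose gain exponent is zero or arbitrarily small.

### C. RUNNING EXAMPLE: A FORMATION WITHOUT A LEADER

After feedback linearisation, the robots of [1] obey (1) with ramp disturbances, so they need $m\ge2$. Arrange them in a square or a cube and remove the leader.

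If $L_k=\kappa_kL$ for all $k$, each non-zero eigenvalue $\lambda$ of $L$ gives the characteristic polynomial $s^{m+1}+\lambda\sum_k\kappa_ks^{m-k}$. As in [2], the Routh–Hurwitz test requires $\kappa_2<\lambda\kappa_0\kappa_1$. The algebraic connectivity of a local $L_0$ is $O(n^{-2})$, so the gains of layer 2 must be $O(n^{-2})$. With a gain exponent below 2, even stability is lost.

## IV. MAIN METHODOLOGICAL RESULTS

### A. A SCALABLE MULTIPLEX DESIGN

Let $d\ge2$. The design has three ingredients.

*The path.* Peano's path visits each point of $V$ once, moves along lattice edges, and crosses each $l$-cube in one stretch from a corner to the opposite corner. It is built recursively. The sub-cubes $y\in\{0,\dots,b-1\}^d$ of an $(l+1)$-cube are visited in serpentine order, with $y_1$ varying fastest. Sub-cube $y$ carries a copy of the path of an $l$-cube, reflected in coordinate $a$ exactly when $\sum_{a'\ne a}y_{a'}$ is odd. We call the first and last vertices of a cube its *terminals*.

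*The chords.* In this recursion, consider the four consecutive sub-cubes with
$$(y_1,y_2)=(b-2,0),\ (b-1,0),\ (b-1,1),\ (b-2,1)$$
and all other coordinates zero. The path starts and ends its passage through them at
$$\big((b-2)b^l,\ b^l-1,\ b^l-1,\dots\big)\quad\text{and}\quad\big((b-2)b^l,\ b^l,\ b^l-1,\dots\big).$$
These two points are joined by a lattice edge of level $l$, which we call a *chord*. Each $(l+1)$-cube has one such chord, reflected along with the cube. Its *span* consists of the $4M^l-1$ path edges between its ends.

The path and all the chords together form the *wire*. Let $\mathcal H(v)$ and $\mathcal W(v)$ be the sums of $|\nabla_ev|^2$ over the path and over the wire, respectively.

*The thinned lattices.* Fix $\delta\in(0,1)$ and $1\le k\le m-2$. Let $\nu_j$ be the largest $\nu\in\{1,\dots,j\}$ such that
$$b^{\nu(d-1)-jkz}\le\delta b^{-j\varepsilon},$$
and let $\nu_j=0$ if there is none. The level-$j$ edges between two adjacent $\nu_j$-cubes form a *bundle*. Keep only the lexicographically first edge of each bundle, and give it the weight $\omega_j=b^{\nu_j(d-1)-jkz}$. This is the total weight of the bundle in $\mathcal G_k$. Call the resulting form $\tilde{\mathcal G}_k$.

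With $\kappa_k=\rho^{k(k+1)/2}$ and $0<\rho\le1/2$, the layers are as follows.

| Layer | Topology | $v^*L_kv$ |
|---|---|---|
| $0$ | full lattice | $\mathcal G_0(v)$ |
| $1\le k\le m-2$ | thinned lattice and wire | $\kappa_k(\tilde{\mathcal G}_k(v)+\mathcal W(v))$ |
| $m-1$ | wire | $\kappa_{m-1}\mathcal W(v)$ |
| $m$ | path | $\kappa_mn^{-\varepsilon}\mathcal H(v)$ |

Put $\beta=\log_b(M-4)$. We choose $b$ and a rational $z>1$ so that

- **C1** $\alpha_k\ne0$ and $\alpha_k+\varepsilon>0$ for $1\le k\le m-2$;
- **C2** $\alpha_{m-1}+\beta>0$;
- **C3** $\alpha_m+\beta+\varepsilon>0$.

**Proposition 1.** *Assume either (i) $3\le m\le d$ and $\varepsilon=0$, or (ii) $m=d+1\ge3$ and $\varepsilon>0$. Then C1–C3 can be satisfied. For any such $b$ and $z$, there are $\rho$ and $\delta$, independent of $J$, for which the above protocols on the lattices of side $n=b^J$ have these properties.*

1. *They form an $\mathcal L_2$-scalable nearest-neighbour family, with gains at most one and gain exponent $\varepsilon$.*
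2. *The $\mathcal L_2$ gain from $w$ to the vector of spacing errors between consecutive agents on the path is bounded independently of $n$.*
3. *In case (i), all gains belong to a fixed finite set, and each network is the restriction of the next one to a corner cube.*

**Remark 1.** At frequency $s$, a link of layer $k$ acts as an admittance proportional to $s^{-k}$, and the agent itself has order $k=-1$. For $\operatorname{Re}s\ge0$, three consecutive orders lie in a common closed half-plane, but four need not. With a common topology, the slow modes mix all orders. In the design above, at most three consecutive orders matter at each frequency and length scale.

**Remark 2.** The same matrices stabilise the consensus system $x^{(m+1)}=-\sum_kL_kx^{(m-k)}$. Fourth-order consensus is thus achievable on arbitrarily large cubic lattices with fixed non-negative nearest-neighbour gains. The common Laplacian assumed in [2, Theorem 3.1] is therefore essential to that theorem.

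**Corollary 1.** *For each family in Proposition 1 there is $\tau^*>0$, independent of $n$, with the following property. R1 and R2 remain true when $x(t)$ in (2) is replaced by $x(t-\tau(t))$, for any piecewise continuous delay with $0\le\tau(t)\le\tau^*$.*

### B. A LIMIT SET BY THE DIMENSION

The next result covers all layer topologies and all heterogeneous gains allowed in Section III.

**Proposition 2.** *Let $d,m\ge1$. Every local family with gain exponent $\varepsilon$ that satisfies R1 has*
$$\gamma_n\ge\frac1{16}\exp\!\Big(c_1\,n^{\,1-\frac{2d+\varepsilon}{m+1}}\Big)\qquad(n\ge4),$$
*where $c_1>0$ is independent of $n$. In particular, it is not $\mathcal L_2$-scalable if $m\ge2d$ and $\varepsilon<1$.*

Let $m^*(d)$ be the largest $m$ for which a local $\mathcal L_2$-scalable family exists for every gain exponent $\varepsilon>0$. The two propositions give the following.

**Corollary 2.** *For $d\ge2$ we have $d+1\le m^*(d)\le2d-1$. In particular, $m^*(2)=3$.*

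### C. RUNNING EXAMPLE (CONTINUED)

For a cubic formation, C1–C3 hold with $m=3$, $\varepsilon=0$, $b=3$ and $z=3/2$. The robots reject ramps and parabolas, and the formation can be enlarged without retuning any link.

For a square formation, C1–C3 hold with $m=3$, $\varepsilon=0.1$, $b=9$ and $z=1.02$. The weakest gain is then of order $n^{-0.1}$, whereas a common topology requires $O(n^{-2})$. With four layers and the same gain exponent, R1 would force $\gamma_n\ge\frac1{16}\exp(c_1n^{0.18})$ for every local design.

## V. CONCLUSIONS AND FUTURE WORK

Different layer topologies can make leaderless diffusive protocols scalable, for a number of layers that grows linearly with the lattice dimension. The result is an existence theorem: $\rho$ comes from an argument by contradiction, and we claim neither practical constants nor a size-independent convergence rate. We have not determined $m^*(d)$ for $d\ge3$, or whether two or three layers are possible in the plane with $\varepsilon=0$. Nonlinear couplings and $\mathcal L_\infty$ bounds also remain open.

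## APPENDIX

We repeatedly use Young's inequality in the following form: convolution with a geometrically decaying sequence is bounded on $\ell_2$.

### A. PROOF OF LEMMA 1

(a) An $l$-cube has $b^{ld}$ vertices, and $b^{l(d-1)}$ edges cross each of its faces. This gives the first two claims.

The third claim is trivial for $l'\ge J$. Otherwise, $b^{l'}\mathcal G_0(P_{l'}u)$ is the sum of the squared differences of $P_{l'}u$ over all axis-parallel pairs of points at distance $b^{l'}$. By Jensen's inequality, this is at most the same sum for $u$. Splitting each difference into $b^{l'-l}$ steps of length $b^l$ bounds that sum by $b^{2(l'-l)}b^l\mathcal G_0(u)$.

(b) It suffices to take $l\le J$. Let $\Pi_a$ average over the segments parallel to axis $a$ inside the $l$-cubes. Such a segment has $b^l$ vertices and at most $b^{l-j}$ edges of level $j$. On the segment, $|v-\Pi_av|$ is at most the sum of $|\nabla_ev|$ over its edges. The Cauchy–Schwarz and Minkowski inequalities give
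$$\|v-\Pi_av\|\le\sum_{j<l}b^{l/2}b^{(l-j)/2}\mathcal B_j(v)^{1/2}.$$
The claim follows because $P_l=\Pi_1\cdots\Pi_d$ and $\|\Pi_a\|\le1$.

(c) The bound on $D_lv$ follows from orthogonality. By (b), and by (a) applied to $v-P_lv=\sum_{i<l}D_iv$,
$$X_l\le C\sum_{j\le l}b^{-(l-j)(kz-1)/2}\big(b^{-jkz}\mathcal B_j(v)\big)^{1/2},\qquad U_l\le C\sum_{i<l}b^{-(l-i)kz/2}X_i .$$
Since $kz>1$, Young's inequality applies to both. ∎

### B. SPLITTING INTO COARSE AND FINE PARTS

Assume C1–C3. We first work with the unthinned forms
$$\mathcal A_{-1}=\|\cdot\|^2,\qquad\mathcal A_0=\mathcal G_0,\qquad\mathcal A_k=\mathcal G_k+\mathcal W\quad(1\le k\le m-2),$$
$$\mathcal A_{m-1}=\mathcal W,\qquad\mathcal A_m=n^{-\varepsilon}\mathcal H .$$
They satisfy $C\mathcal A_{-1}\ge2\mathcal A_0\ge\mathcal A_1\ge\dots\ge\mathcal A_m$.

The two path edges that enter and leave the span of a chord have the same level as the chord. Consequently:

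- wire edges of level at least $l$ join terminals of $l$-cubes;
- at most four wire edges leave any $l$-cube;
- for $l\ge1$, these edges divide the terminals into connected groups of at most four, each formed by at most two path edges and one chord.

In particular,
$$\mathcal W(u)\le4b^{-l(d-1)}\mathcal G_0(u)\le Cb^{-ld}\|u\|^2\qquad\text{if }u=P_lu.\tag{3}$$

The average $P_lv$ jumps along the wire. The next lemma removes these jumps with a Cantor staircase. Write $Z_l=\mathcal W(P_lv)^{1/2}$.

**Lemma 2.** *For $l\ge1$ there is a vector $T_lv=P_lv+h$ such that*
$$\|h\|^2\le Cb^{ld}Z_l^2,\qquad \mathcal G_i(h)\le Cb^{l\alpha_i}Z_l^2\quad(0\le i\le m-2),$$
$$\mathcal A_i(T_lv)\le Cb^{l\alpha_i}Z_l^2\quad(i=m-1,\,m).$$

*Proof.* For $l\ge J$ take $h=0$. Otherwise, call a path edge inside an $l$-cube $Q$ *free* if it is not in the span of any chord inside $Q$. The number $F_l$ of free edges satisfies $F_0=0$ and $F_{l+1}=(M-4)(F_l+1)$. Hence $b^{l\beta}\le F_l\le2b^{l\beta}$ for $l\ge1$.

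Define $\varphi$ on $Q$ to start at zero, rise by $1/F_l$ across each free edge, and stay constant across the other path edges. Then $\varphi$ ends at one and takes equal values at the two ends of each chord inside $Q$.

Let $j<l$. The oscillations of $\varphi$ on the $(j+1)$-cubes of $Q$ are each at most $Cb^{(j-l)\beta}$, and their sum is at most one. Each of these cubes contains at most $Cb^{j(d-1)}$ edges of level $j$. Thus, within $Q$,
$$\mathcal W(\varphi)=\mathcal H(\varphi)\le b^{-l\beta},\qquad\mathcal B_j(\varphi)\le Cb^{j(d-1)+(j-l)\beta}.\tag{4}$$

Give all terminals in a group the value that $P_lv$ takes at one of them. On each $Q$, let $T_lv$ be the affine function of $\varphi$ with these terminal values. Then $h=\sigma_Q+\sigma'_Q\varphi$ on $Q$. Since groups have at most four members,
$$\sum_Q\big(|\sigma_Q|^2+|\sigma_Q'|^2\big)\le CZ_l^2 .$$
This gives the bound on $\|h\|$, and also $\sum_{j\ge l}\mathcal B_j(h)\le Cb^{l(d-1)}Z_l^2$.

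By (4), the levels $j<l$ contribute at most $CZ_l^2\sum_{j<l}b^{j\alpha_i+(j-l)\beta}$ to $\mathcal G_i(h)$. This is at most $Cb^{l\alpha_i}Z_l^2$, because $\alpha_i+\beta>0$ by C2.

Finally, $T_lv$ does not vary across wire edges of level at least $l$. So $\mathcal W(T_lv)=\mathcal H(T_lv)\le Cb^{-l\beta}Z_l^2$. The last two bounds follow from C2, C3 and $n^{-\varepsilon}\le b^{-l\varepsilon}$. ∎

Set $T_l=I$ for $l\le0$. For $l\in\mathbb Z$, the *coarse part* of $v$ is $g_l=T_lv$ and the *fine part* is $f_l=v-g_l$.

**Lemma 3.** *(a) For $1\le k\le m-2$ and $l\in\mathbb Z$,*
$$\mathcal A_i(g_l)\le Cb^{lz(k-i)}\mathcal A_k(v)\qquad(k\le i\le m),$$
$$\mathcal A_i(f_l)\le Cb^{lz(k-i)}\mathcal A_k(v)\qquad(-1\le i\le k).$$
*Moreover, $\sum_l|\mathcal A_k(g_l,f_l)|^2\le C\mathcal A_k(v)^2$.*

*(b) For integers $j\le l$, put $A=\mathcal A_0(v)+b^{jz}\mathcal A_1(v)$. Then*
$$\mathcal A_i(g_l)\le Cb^{l-j}b^{-lzi}A\quad(0\le i\le m),\qquad\|f_l\|^2\le Cb^{l-j}b^{lz}A .$$

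*Proof.* For $l\le0$ we have $f_l=0$, and the bounds follow from the ordering of the forms. Let $l\ge1$.

(a) Constant $v$ is trivial, so normalise $\mathcal A_k(v)=1$. By (3) and Lemma 1(c),
$$|Z_i-Z_{i+1}|\le\mathcal W(D_iv)^{1/2}\le Cb^{-i\alpha_k/2}X_i .$$
If $\alpha_k>0$, sum over $i\ge l$ and use $Z_J=0$. If $\alpha_k<0$, sum over $i<l$ and use $Z_0\le1$. In both cases, Young's inequality shows that $Y_l=b^{l\alpha_k/2}Z_l$ satisfies $\sum_lY_l^2\le C$.

The factor $b^{l\alpha_i}Z_l^2$ in Lemma 2 equals $b^{lz(k-i)}Y_l^2$. In particular, $\mathcal W(g_l)\le Cb^{lz(k-i)}Y_l^2$ for every $i\le m-1$, and $\mathcal W(f_l)\le C$.

The vector $P_lv$ varies only across edges of level at least $l$, whose weights in $\mathcal G_k$ are at most $b^{-lkz}$. Therefore
$$\mathcal G_k(P_lv)^{1/2}\le1+U_l\le C,\qquad|\mathcal G_k(P_lv,v-P_lv)|\le CU_l ,$$
and $\mathcal G_i(P_lv)\le b^{lz(k-i)}\mathcal G_k(P_lv)$ for $i\ge k$. Together with Lemma 2, this proves the bounds on $g_l$.

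On edges of level below $l$, the increments of $v-P_lv$ are those of $v$. Treating the remaining edges with $U_l$ gives
$$\mathcal G_i(v-P_lv)\le b^{lz(k-i)}(1+U_l^2)\qquad(0\le i\le k).$$
Also, $\|f_l\|^2\le Cb^{l(1+kz)}\le Cb^{lz(k+1)}$ by Lemmas 1(c) and 2. Since $f_l=v-P_lv-h$, the bounds on $f_l$ follow.

Finally, $\mathcal G_k(h)+\mathcal W(g_l)\le CY_l^2$. Expanding the cross term gives $|\mathcal A_k(g_l,f_l)|\le C(U_l+Y_l)$, which proves the last claim.

(b) Let $j'=\max(j,0)$ and $u=P_{j'}v$. Then $\mathcal G_0(u)\le CA$ and $\|v-u\|^2\le Cb^{j'}A$. This is trivial for $j\le0$, and otherwise follows from Lemma 1(c) with $k=1$. By Lemma 1(a), (3) and Lemma 1(b), respectively,
$$\mathcal G_0(P_lv)\le Cb^{l-j}A,\qquad Z_l^2\le Cb^{-l(d-1)}b^{l-j}A,\qquad\|u-P_lv\|^2\le Cb^{2l-j}A .$$
The claims follow from $\mathcal G_i(P_lv)\le b^{-lzi}\mathcal G_0(P_lv)$, Lemma 2 and $b^l\le b^{lz}$. ∎

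### C. A UNIFORM FREQUENCY-DOMAIN ESTIMATE

Let $s\ne0$ with $\operatorname{Re}s\ge0$. Put $\zeta=|s|/s$, so that $|\zeta|=1$ and $\operatorname{Re}\zeta\ge0$. For $-1\le k\le m$, let $\mu_k=\kappa_k|s|^{-k}$, where $\kappa_{-1}=\kappa_0=1$. Thus $\mu_k/\mu_{k-1}=\rho^k/|s|$. Define
$$\mathcal E_k=\mu_k\mathcal A_k,\qquad\mathcal E=\sum_{k=-1}^m\mathcal E_k,\qquad q(v,u)=\sum_{k=-1}^m\zeta^k\mathcal E_k(v,u).$$
Then $q$ is the form of $sI+K(s)$ for the unthinned layers.

**Lemma 4.** *There is $\rho\in(0,1/2]$ such that, for all $J$, all such $s$ and all $v$,*
$$\sup_{u\ne0}\frac{|q(v,u)|}{\mathcal E(u)^{1/2}}\ge\rho\,\mathcal E(v)^{1/2}.$$

*Proof.* Suppose not. Then there is a sequence of data $(\rho,J,s,v)$ with $\rho\to0$ and $\mathcal E(v)=1$, along which
$$q(v,u)\to0\quad\text{whenever }\mathcal E(u)\text{ stays bounded.}\tag{5}$$
We show, passing to subsequences if needed, that every $\mathcal E_k(v)$ tends to zero. This contradicts $\mathcal E(v)=1$.

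*Step 1: a cut where layer $k$ dominates.* Fix $1\le k\le m-2$, and consider the integers $l$ with
$$\rho^{k+2/3}\le|s|b^{lz}\le\rho^{k+1/3}.$$
Their number tends to infinity. By the last claim of Lemma 3(a), we can choose one of them so that $\mathcal E_k(g_l,f_l)\to0$.

For this $l$, we have $\mu_ib^{-lzi}\le\rho^{1/3}\mu_kb^{-lzk}$ whenever $i\ne k$. Lemma 3(a) then gives $\mathcal E_i(g_l)\to0$ for $i>k$ and $\mathcal E_i(f_l)\to0$ for $i<k$. It also shows that $\mathcal E(f_l)$ is bounded. Taking $u=f_l$ in (5) yields
$$\mathcal E_k(f_l)+\sum_{i>k}\zeta^{i-k}\mathcal E_i(v)\to0 .$$
Divide by $\zeta$ and take real parts. The first three terms have the non-negative coefficients $\operatorname{Re}\zeta$, $1$ and $\operatorname{Re}\zeta$. Hence
$$\mathcal E_i(v)\to0\ \text{ for all }i\ge k+3\quad\Longrightarrow\quad\mathcal E_{k+1}(v)\to0.\tag{6}$$
For $k=m-2$ the hypothesis is empty, so $\mathcal E_{m-1}(v)\to0$.

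*Step 2: the chords damp the path.* Let $\theta=n^{-\varepsilon}\rho^m/|s|$, so that $\mathcal E_m=\theta\mu_{m-1}\mathcal H$. If $\theta<M$, then $\mathcal E_m(v)\le M\mathcal E_{m-1}(v)\to0$.

Otherwise, let $l$ be the largest integer in $[1,J]$ with $M^l\le\theta$. If $l<J$, let $g$ interpolate $v$ linearly along the path. The interpolation nodes are the first vertices of the $l$-cubes and the end of the path. If $l=J$, let $g$ be constant and equal to the first value of $v$.

In both cases $f=v-g$ vanishes at the first vertex of each $l$-cube, and $\mathcal H(g,f)=0$. In particular $\mathcal E_m(f)\le1$.

On each $l$-cube, $|f|^2$ is at most $M^l$ times the path energy of $f$ in that cube. This bounds $\|f\|$ and the contribution of the chords of level at least $l$. The chords of each level $j<l$ have disjoint spans of length below $4M^j$. Summing these contributions gives
$$\|f\|^2\le\theta^2\mathcal H(f),\qquad\mathcal W(f)\le C\theta\,\mathcal H(f).$$
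Thus $\mathcal E_{m-1}(f)\le C\mathcal E_m(f)$. Since $|s|\le\rho^m$, the numbers $\mu_i$ are non-decreasing in $i$. So, for $i\le m-2$,
$$\mathcal E_i(f)\le C\mu_{m-2}\theta^2\mathcal H(f)=C\rho n^{-\varepsilon}\mathcal E_m(f)\to0 .$$
Take $u=f$ in (5) and use $\mathcal E_{m-1}(v)\to0$. We obtain $\mathcal E_m(f)=\mathcal E_m(v,f)\to0$. It follows that $\mathcal E_{m-1}(f)\to0$, and hence $\mathcal E_{m-1}(g)\to0$.

If $l=J$, then $\mathcal E_m(g)=0$. If $l<J$, each linear piece of $g$ has at most $M^l$ edges and contains a chord spanning at least $M^{l-1}$ of them. Hence $\mathcal H(g)\le M^{2-l}\mathcal W(g)$. Since $\theta<M^{l+1}$, this gives $\mathcal E_m(g)\le M^3\mathcal E_{m-1}(g)\to0$.

In all cases $\mathcal E_m(v)\to0$. Applying (6) for $k=m-3,\dots,1$ now shows that $\mathcal E_i(v)\to0$ for every $i\ge2$.

*Step 3: the lowest layers.* The real part of $q(v,v)$ is
$$\mathcal E_0(v)+\operatorname{Re}\zeta\,\big(\mathcal E_{-1}(v)+\mathcal E_1(v)\big)+o(1).$$
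By (5), $\mathcal E_0(v)\to0$.

Let $j$ be the largest integer with $b^{jz}\le\mu_1=\rho/|s|$. Fix an integer $\Delta\ge0$ and set $l=j+\Delta$. In Lemma 3(b) we then have $A\le1$. Since $\mu_i\le\mu_1^i\le Cb^{jzi}$ for $i\ge0$, that lemma gives
$$\mathcal E_i(g_l)\le Cb^{\Delta(1-zi)}\quad(i\ge0),\qquad\mathcal E_{-1}(f_l)\le C\rho\,b^{\Delta(1+z)}\to0 .$$
So $\mathcal E(f_l)$ is bounded, and every term of $q(v,f_l)$ other than that of layer 1 tends to zero. By (5), $\mathcal E_1(v,f_l)\to0$ as well. Therefore
$$\limsup\mathcal E_1(v)=\limsup|\mathcal E_1(v,g_l)|\le Cb^{\Delta(1-z)/2}.$$
As $z>1$ and $\Delta$ is arbitrary, $\mathcal E_1(v)\to0$. Finally, $q(v,v)\to0$ forces $\mathcal E_{-1}(v)\to0$. ∎

### D. PROOF OF PROPOSITION 1

*Feasibility.* Let $z\downarrow1$ and $b\to\infty$. The quantities $\alpha_{m-2}+\varepsilon$, $\alpha_{m-1}+\beta$ and $\alpha_m+\beta+\varepsilon$ tend to
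$$d+1-m+\varepsilon,\qquad2d-m,\qquad2d-1-m+\varepsilon .$$
All three limits are positive in both cases. The requirement $\alpha_k\ne0$ excludes only finitely many $z$. Fix $b$ and $z$, and take $\rho$ from Lemma 4.

*Thinning.* Let $\pi e$ be the edge kept from the bundle of $e$, and put
$$\mathcal R(v)=\sum_j\ \sum_{e\text{ of level }j}b^{-jkz}|\nabla_{\pi e}v-\nabla_ev|^2 .$$
The triangle inequality gives $|\tilde{\mathcal G}_k(v)^{1/2}-\mathcal G_k(v)^{1/2}|\le\mathcal R(v)^{1/2}$.

Suppose that $u=P_lu$. Levels with $\nu_j\le l$ contribute nothing to $\mathcal R(u)$. If $\nu_j>l$, then $\omega_j\le\delta b^{-l\varepsilon}$. A level-$j$ face between two $l$-cubes then has total weight at most $\omega_j$ in both $\mathcal G_k$ and $\tilde{\mathcal G}_k$. Hence
$$\mathcal R(u)\le4\delta b^{-l(\varepsilon+d-1)}\mathcal G_0(u)\le C\delta b^{-l(\varepsilon+d)}\|u\|^2 .$$
Apply this to each $D_lv$. By Lemma 1(c) and C1,
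$$\mathcal R(v)^{1/2}\le C\sqrt\delta\sum_lb^{-l(\alpha_k+\varepsilon)/2}X_l\le C\sqrt\delta\,\mathcal G_k(v)^{1/2}.$$
The Hermitian form $\tilde{\mathcal G}_k-\mathcal G_k$ therefore lies between $\pm C\sqrt\delta\,\mathcal G_k$. Thinning thus changes $q(v,u)$ by at most $C\sqrt\delta\,\mathcal E(v)^{1/2}\mathcal E(u)^{1/2}$. Choose $\delta$ with $C\sqrt\delta\le\rho/2$. The estimate of Lemma 4 then holds for the actual protocol, with constant $\rho/2$.

*The gains.* By C1, $\nu=j$ never satisfies the inequality that defines $\nu_j$. Maximality of $\nu_j$ gives
$$\delta b^{1-d}b^{-j\varepsilon}\le\omega_j\le1 .$$
So all gains are at most one and the gain exponent is $\varepsilon$. If $\varepsilon=0$, the $\omega_j$ take finitely many values because $z$ is rational. In that case no edge weight depends on $J$, so the networks are nested.

*Non-amplification.* Let $(sI+K(s))v=\hat w$, with $s\ne0$ and $\operatorname{Re}s\ge0$. Since $\mathcal E(u)\ge|s|\|u\|^2$, the estimate above gives
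$$|s|\|v\|^2+\frac\rho{|s|}\mathcal H(v)\le\mathcal E(v)\le\frac{4\|\hat w\|^2}{\rho^2|s|}.$$
Thus $sI+K(s)$ is invertible, $\|S(s)\|\le2/\rho$, and $\mathcal H(v)\le4\rho^{-3}\|\hat w\|^2$. By Parseval's theorem, this proves R2 and the bound on the spacing errors.

*Rejection.* As in [1], set $\xi_k=r_k+p^{(k-1)}$ for $1\le k\le m$. In the coordinates $(x,\xi)$, the closed loop is (1)–(2) with $p=0$. Project every component onto $\mathbf 1^\perp$. The eigenvalues of the projected system are the points $s$ at which
$$s^{m+1}I+\sum_ks^{m-k}L_k$$
is singular on $\mathbf 1^\perp$. We have just excluded all $s\ne0$ with $\operatorname{Re}s\ge0$. The point $s=0$ is excluded because the path is connected. The projected system is therefore exponentially stable, which proves R1. ∎

### E. PROOF OF COROLLARY 1

We use the small-gain argument of [13]. Let $\eta(t)=x(t)-x(t-\tau(t))$. In the coordinates $(x,\xi)$, the delayed network is the delay-free one driven by $w$ and $\eta$. The transfer matrices from these inputs to $\dot x$ are $S$ and $SK=s(I-S)$.

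Let $\gamma=2/\rho$. In the right half-plane, $\|SK\|\le1+\gamma$ for $|s|\le1$, and $\|SK\|\le4d(m+1)\gamma$ for $|s|\ge1$. Let $\Gamma$ be the larger bound and put $\tau^*=1/(2\Gamma)$.

On every interval $[0,T]$ we have $\|\eta\|_{\mathcal L_2}\le\tau^*\|\dot x\|_{\mathcal L_2}+c$. The constant $c$ is independent of $T$, and vanishes when the network starts at rest. From rest, this gives $\|\dot x\|_{\mathcal L_2}\le2\gamma\|w\|_{\mathcal L_2}$, which is R2.

For R1, project onto $\mathbf 1^\perp$. This projection commutes with the delay because the delay is common to all agents. The free response of the projected delay-free system is in $\mathcal L_2$, so the same inequality shows that the projected $\eta$ is in $\mathcal L_2$. The state of an exponentially stable linear system with an $\mathcal L_2$ input tends to zero. ∎

### F. PROOF OF PROPOSITION 2

Layer $m$ must be connected. Otherwise a non-constant $x\in\ker L_m$, together with $r_{k+1}=L_kx$, would be an equilibrium violating R1.

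Let $\underline a=\min(1,c_0n^{-\varepsilon})$. Join the extreme values of a real vector $v\perp\mathbf 1$ by a path in layer $m$. The Cauchy–Schwarz inequality gives
$$\|v\|^2\le N(\max v-\min v)^2\le N^2\,v^{\mathsf T}L_mv/\underline a .$$
Define $\sigma\in(0,1)$ by $\sigma^{m+1}=\underline a/(8N^2)$. The symmetric matrix $S(\sigma)=(I+K(\sigma)/\sigma)^{-1}$ fixes $\mathbf 1$. Since every $L_k$ is positive semidefinite, its norm on $\mathbf 1^\perp$ is at most $1/8$.

Let $\phi$ and $\psi$ be the unit-norm indicators of two opposite boundary slabs of $V$, each of thickness $\lceil n/4\rceil$. Put $\Phi(s)=\psi^{\mathsf T}S(s)\phi$. The component along $\mathbf 1$ contributes at least $1/4$, so
$$\Phi(\sigma)\ge1/8 .$$

The slabs are at distance at least $n/4$. Hence $\psi^{\mathsf T}K(s)^j\phi=0$ for $j<\ell=\lceil n/(4R)\rceil$. Let $\Omega=1+4(m+1)\bar a(2R+1)^d$. On $|s|=\Omega$ we have $\|K(s)/s\|\le1/2$, so the Neumann series gives $|\Phi(s)|\le2^{1-\ell}$ there.

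We may assume $\gamma_n<\infty$. Note that $\gamma_n\ge1$, because $S\mathbf 1=\mathbf 1$. The rational function $\Phi$ is bounded by $\gamma_n$ on the half-disc $\{|s|\le\Omega,\ \operatorname{Re}s\ge0\}$. The harmonic measure of the arc of this half-disc at $\sigma$ is
$$\chi=\frac4\pi\arctan\frac\sigma\Omega\ge\frac\sigma\Omega .$$
The maximum principle for $\log|\Phi|$, known in this form as the two-constants theorem, gives
$$\frac18\le\gamma_n^{1-\chi}\,2^{(1-\ell)\chi}\le2\gamma_n\,2^{-\ell\sigma/\Omega}.$$
Finally, $\ell\sigma$ is at least a positive constant times $n^{1-(2d+\varepsilon)/(m+1)}$. ∎

## REFERENCES

[1] S. Xie and G. Russo, "A multiplex approach against disturbance propagation in nonlinear networks with delays," arXiv:2206.03535.

[2] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 111046, 2023.

[3] D. A. Burbano Lombana and M. di Bernardo, "Multiplex PI control for consensus in networks of heterogeneous linear agents," *Automatica*, vol. 67, 2016.

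[4] S. Xie and G. Russo, "On the design of multiplex control to reject disturbances in nonlinear network systems affected by heterogeneous delays," *American Control Conference*, 2023.

[5] F. Chen, "Order-adaptive distributed integral control," arXiv:2609.00688, 2026.

[6] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," *IEEE Conference on Decision and Control*, 2023.

[7] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[8] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[9] P. Oswald, *Multilevel Finite Element Approximation*. Teubner, 1994.

[10] D. A. Spielman and S.-H. Teng, "Spectral sparsification of graphs," *SIAM Journal on Computing*, vol. 40, 2011.

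[11] G. Peano, "Sur une courbe, qui remplit toute une aire plane," *Mathematische Annalen*, vol. 36, 1890.

[12] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Transactions on Circuits and Systems I*, vol. 47, 2000.

[13] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, 2004.
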